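\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\imspe}{\mathrm{IMSPE}}
\newcommand{\mspe}{\mathrm{MSPE}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathsf E}
\newcommand{\e}{\mathrm e}
\newcommand{\ba}{\bar\alpha}

\begin{document}

\title{Asymptotically optimal lattice designs\\ for Ornstein--Uhlenbeck sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an Ornstein--Uhlenbeck sheet on the unit square, equidistant grids are known to be optimal among grids under the integrated mean square prediction error (IMSPE) and entropy criteria. We determine how much is gained by allowing an arbitrary lattice, when the correlation parameters $\alpha,\beta$ are fixed and known and the number $N$ of points tends to infinity. The smallest IMSPE of a lattice design is asymptotic to $\alpha\beta(\ln N)^3/(3\pi^3N)$, whereas grids give the order $N^{-1/2}$. The largest $N$th root of the determinant of the correlation matrix is asymptotic to $4\e^{\gamma}\alpha\beta(\ln N)^2/(\pi^3N)$, where $\gamma$ is Euler's constant. The golden ratio lattice attains both bounds, the first one on average over its shifts. Hence, compared with the best unrestricted designs, every lattice loses at least a factor of order $\ln N$ in IMSPE and, in the limit, more than $0.09$ nats of entropy per observation. The results are proved with explicit constants in every fixed dimension $d\ge2$.
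\end{abstract}

\section{Introduction}

A quantity depending on several variables, such as a reaction rate depending on temperature and pressure, is usually measured on a regular pattern of sites. Such patterns are easy to lay out and to analyse, so it is useful to know which one is best and what regularity costs. Motivated by methane measurements, Baran, Sikolya and Stehl\'\i k (2014) studied grid designs under Ornstein--Uhlenbeck (OU) sheet errors. They showed that among $n\times m$ grids the directionally equidistant one minimizes the integrated mean square prediction error (IMSPE) and maximizes the entropy. An equidistant grid is a lattice whose axes are parallel to the coordinate axes. In this paper we drop that restriction and solve both design problems asymptotically over all lattices.

K\"unsch et al.\ (2005) expressed the interpolation error of a lattice in the frequency domain and used this to optimize lattices for isotropic fields. Lattices also serve as designs for computer experiments (Sakai and Goda, 2026) and for the approximation of periodic functions (Kuo et al., 2008; Kaarnioja et al., 2022). The closest earlier lower bound is due to Byrenheid et al.\ (2017). They observed that every integration lattice aliases two small frequencies lying on different coordinate axes, and deduced a worst-case error of order at least $N^{-r/2}$ for mixed smoothness $r$. The OU sheet corresponds to $r=1$. There this gives a lower bound of order $1/N$ for the IMSPE, while the optimal order over \emph{all} designs in dimension $d$ is $(\ln N)^{2d-2}/N$ (see Wo\'zniakowski, 1992; M\"uller-Gronbach, 1998). It therefore does not decide whether lattices can be order optimal for the OU sheet. We show that they cannot, and find their exact order and constant. For the entropy of lattice designs in this model we know of no earlier asymptotic result beyond grids.

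We consider the stationary field
\begin{equation}\label{model}
Y(x)=\theta+\varepsilon(x),\qquad
\E\,\varepsilon(x)\varepsilon(y)=\sigma^2\exp\Big(-\sum_{i=1}^d\alpha_i|x_i-y_i|\Big),
\end{equation}
on the design space $\cX=[0,1]^d$, where $\varepsilon$ is Gaussian with mean zero and $\theta$ is unknown. The dimension $d\ge2$ and the parameters $\sigma,\alpha_i>0$ are fixed and known. We put $\ba:=\alpha_1\cdots\alpha_d$, and in the plane we write $\alpha,\beta$ for $\alpha_1,\alpha_2$. All proofs are given in the Appendix.

\section{Lattice designs for the OU sheet with constant trend}

A \emph{lattice design} is a set $X=(z+\Lambda)\cap\cX$, where $z\in\R^d$ and $\Lambda$ is a lattice of full rank. This class contains equidistant grids, rotated and sheared grids, hexagonal patterns and the nodes of lattice rules. We write $N$ for the number of points of a design $X$ and $C(X)$ for the correlation matrix of the observations. The dual lattice of $\Lambda$ is
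\[
\Gamma:=\{h\in\R^d:\ h\cdot x\in2\pi\Z\ \text{ for all }x\in\Lambda\}.
\]
We call $\Lambda$ a \emph{Frolov lattice} if $|h_1\cdots h_d|$ is bounded away from zero on $\Gamma\setminus\{0\}$ (see Frolov, 1976).

\begin{ex}
The golden ratio lattice
\[
\Big\{\Big(k+\tfrac{1+\sqrt5}2\,l,\ k+\tfrac{1-\sqrt5}2\,l\Big):\ k,l\in\Z\Big\}
\]
is a Frolov lattice. Indeed, the product of the coordinates is the integer $k^2+kl-l^2$, which vanishes only at the origin, and the dual of a planar lattice is a multiple of its rotation by a right angle. In dimension $d$ one can take for $\Gamma$ the image of the integers of a totally real number field of degree $d$ under its $d$ embeddings.
\end{ex}

\subsection{Optimal lattices under the IMSPE criterion}

Let $\mspe(x)$ be the mean square error of the best linear unbiased predictor of $Y(x)$ from the observations on $X$, and let $\imspe(X):=\sigma^{-2}\int_{\cX}\mspe(x)\,\mathrm dx$.

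\begin{thm}\label{thm:imspe}
Consider model \eqref{model} and let
\[
c_d:=\frac{2^{d-1}-1}{(2d-1)\,\pi^{2d-1}\big((d-1)!\big)^2}.
\]
\begin{itemize}
\item[(i)] Every sequence of lattice designs with $N\to\infty$ satisfies
\begin{equation}\label{eq:imspe}
\imspe(X)\ \ge\ \big(c_d+o(1)\big)\,\ba\,\frac{(\ln N)^{2d-1}}N .
\end{equation}
\item[(ii)] Let $\Lambda=t\Lambda_0$, where $\Lambda_0$ is a fixed Frolov lattice and $t\to0$, and let $z$ be uniformly distributed modulo $\Lambda$. Then $N\sim1/\det\Lambda$ uniformly in $z$, and the mean of $\imspe(X)$ over $z$ is asymptotic to the right-hand side of \eqref{eq:imspe}.
\end{itemize}
\end{thm}

\begin{rem}
In the plane $c_2=1/(3\pi^3)$. By (i), (ii) and Markov's inequality, a Frolov lattice is asymptotically optimal among lattice designs for all shifts outside a set whose probability tends to zero.
\end{rem}

\subsection{Optimal lattices under the entropy criterion}

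The criterion of Shewry and Wynn (1987) is the entropy of the observations,
\[
\mathrm{Ent}(X)=\frac N2\Big(1+\ln(2\pi\sigma^2)+\ln G(X)\Big),\qquad G(X):=\big(\det C(X)\big)^{1/N}.
\]
Let $\gamma=0.5772\ldots$ be Euler's constant and put $\kappa_d:=2^d\pi^{-2d}\big((d-1)!\big)^{-2}$.

\begin{thm}\label{thm:ent}
In model \eqref{model} every sequence of lattice designs with $N\to\infty$ satisfies
\begin{equation}\label{eq:ent}
G(X)\ \le\ \big(\pi\e^{\gamma}+o(1)\big)\,\kappa_d\,\ba\,\frac{(\ln N)^{2d-2}}N .
\end{equation}
Equality holds for $\Lambda=t\Lambda_0$ with a fixed Frolov lattice $\Lambda_0$, $t\to0$, and arbitrary shifts $z$.
\end{thm}

\begin{rem}
For a Frolov lattice, the dominant frequencies aliased with a random frequency behave like a Poisson process. The normalized spectral density of the sampled field then converges in law to the $\frac12$-stable variable $\pi/(2Z^2)$, with $Z$ standard normal, and the geometric mean of this variable is $\pi\e^\gamma$. Poisson laws of a similar kind are known for hyperbolic maps (Hirata, 1993) and for random lattices (Dolgopyat and Fayad, 2020), and we use the device of separating scales that is standard in that area. For \eqref{eq:ent} we need a one-sided version valid for every lattice, which is Lemma \ref{lem:poisson}.
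\end{rem}

\section{Comparison with other designs}

To compare lattices with unrestricted designs we use the following consequence of the standard volume sampling identities (see Guruswami and Sinop, 2012; Belhadji et al., 2020). Its first assertion is the known optimal order quoted in the Introduction.

\begin{prop}\label{prop:all}
In model \eqref{model}, as $N\to\infty$, the smallest IMSPE over all $N$-point designs is of order $(\ln N)^{2d-2}/N$, and
\[
\max_{|X|=N}G(X)\ \ge\ \Big(\frac{\pi^2\e}4+o(1)\Big)\kappa_d\,\ba\,\frac{(\ln N)^{2d-2}}N .
\]
\end{prop}

Thus in every dimension $d\ge2$ the best lattice loses exactly one power of $\ln N$ in IMSPE. Its entropy per observation falls short of the maximum by at least
\[
\frac12\ln\frac{\pi\e^{1-\gamma}}4+o(1)=0.0906\ldots+o(1),
\]
whatever the dimension and the correlation parameters. Table \ref{tab} summarizes the planar case. Its first row follows from the closed formulae of Baran et al.\ (2014).

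\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|l|c|c|}
\hline
Design & IMSPE & $G(X)$\\ \hline
equidistant grid with optimal IMSPE & $\dfrac23\sqrt{\dfrac{\alpha\beta}N}$ & $\dfrac{4\alpha\beta}N$\\ \hline
best lattice & $\dfrac{\alpha\beta(\ln N)^3}{3\pi^3N}$ & $\dfrac{4\e^\gamma}{\pi^3}\,\dfrac{\alpha\beta(\ln N)^2}N$\\ \hline
best unrestricted design & order $\dfrac{(\ln N)^2}N$ & at least $\dfrac{\e}{\pi^2}\,\dfrac{\alpha\beta(\ln N)^2}N$\\ \hline
\end{tabular}
\caption{Leading terms for $d=2$. Here $4\e^\gamma/\pi^3\approx0.230$ and $\e/\pi^2\approx0.275$.}
\label{tab}
\end{table}

\section{Conclusions}

Replacing the optimal grid by a suitable oblique lattice improves the IMSPE by a power of $N$ and the entropy per observation by an unbounded amount. One lattice, chosen without knowledge of the correlation parameters, is asymptotically best among lattices under both criteria. No lattice, however, reaches the unrestricted optimum under either criterion. These are first-order results for a fixed domain. The leading terms involve powers of $\ln N$ and should not be read as accurate approximations for small samples. Estimation of the correlation parameters is not treated here.

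\appendix
\section{Appendix}

\subsection{Notation and auxiliary results}

After rescaling we may assume that $\sigma=1$, that the covariance is $\exp(-\sum_i|x_i-y_i|)$ and that $\cX=\prod_i[0,\alpha_i]$. Then $|\cX|=\ba$, the IMSPE is the average of the MSPE over $\cX$, and Frolov lattices remain Frolov lattices. By the \emph{Frolov case} we mean $\Lambda=t\Lambda_0$ with $t\to0$. Put
\[
v:=\det\Lambda,\qquad D:=\det\Gamma=(2\pi)^d/v,\qquad L:=\ln D .
\]
The torus $\T:=\R^d/\Gamma$ consists of the cosets of $\Gamma$ and has measure $D$. We write $\langle\cdot\rangle$ and $\Pr$ for the mean and the probability under the uniform distribution on $\T$. Boxes have sides parallel to the axes. Positive constants $c,C$ may depend on $d$, the $\alpha_i$, $\Lambda_0$ and fixed auxiliary parameters such as $\delta$ and $\epsilon$. Asymptotic statements in $D$ are uniform in the lattice and the shift.

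Let
\[
P(\omega):=\prod_{i=1}^d(1+\omega_i^2)^{1/2},\qquad \varphi:=P^{-2},\qquad S(\omega):=\sum_{h\in\Gamma}\varphi(\omega+h).
\]
The covariance equals $\pi^{-d}\int \e^{\mathrm i\omega\cdot(x-y)}\varphi(\omega)\,\mathrm d\omega$, and $S$ is positive and continuous on $\T$. The substitution $u_i=\frac12\ln(1+\omega_i^2)$ carries $\mathrm d\omega$ to
\begin{equation}\label{eq:subst}
2^d\e^{\sum u_i}\prod_iw(u_i)\,\mathrm du,\qquad w(u):=(1-\e^{-2u})^{-1/2}.
\end{equation}
Since $w-1$ is integrable on $(0,\infty)$, for fixed $r$ and $t\to\infty$ we get
\begin{equation}\label{eq:vol}
|\{P\le t\}|\sim\frac{2^dt(\ln t)^{d-1}}{(d-1)!},\qquad
\big|\{P\le t,\ \min_i|\omega_i|\le r\}\big|=O\big(t(\ln t)^{d-2}\big).
\end{equation}

\paragraph{Dense and flat designs.}
By passing to subsequences it suffices to treat two cases.

In the \emph{dense} case the length of the shortest nonzero vector of $\Gamma$ tends to infinity. The covering radius of $\Lambda$ is at most a constant divided by this length (the transference theorem, see Cassels, 1959). So $\Lambda$ has fundamental domains with diameter tending to zero, and
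\begin{equation}\label{eq:N}
N\sim\ba/v,\qquad D\sim(2\pi)^dN/\ba,\qquad L\sim\ln N .
\end{equation}
The Frolov case is dense.

In the \emph{flat} case $\Gamma$ contains a nonzero vector $h$ of bounded length. Then $X$ lies on boundedly many of the hyperplanes $h\cdot(x-z)\in2\pi\Z$. If $\cX$ is cut into $m^d$ congruent boxes, $X$ meets at most $Cm^{d-1}$ of them, with $C$ independent of $m$ and $N$.

\paragraph{Cells and pairs.}
Minkowski's second theorem (Cassels, 1959) says that the successive minima of $\Gamma$ with respect to a centred box $R$ have product at most $2^dD/|R|$. If the first minimum is at least $1$, this also bounds the last one. Hence
\begin{equation}\label{eq:mink}
R\cap\Gamma=\{0\}\quad\Longrightarrow\quad\Gamma\text{ has a fundamental domain inside }C\frac D{|R|}\,R .
\end{equation}

For $a\in[1,\infty)^d$ let $[a]:=a_1\cdots a_d$ and $R(a):=\prod_i[-a_i,a_i]$. We write $a\vee b$ for the coordinatewise maximum. Fix $\delta\in(0,1]$. Partition $\R$ into $(-1,1)$, which has \emph{size} $1$, and the intervals $\pm[(1+\delta)^k,(1+\delta)^{k+1})$, $k\ge0$, which have size $(1+\delta)^k$. A \emph{cell} is a product of $d$ such intervals, and its size is the vector of their sizes. A cell is \emph{central} if one of its factors is $(-1,1)$.

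A cell of size $a$ lies in $R(2a)$. Its volume and the values of $P$ on it are of order $[a]$. On a non-central cell $\varphi$ varies by a factor of at most $(1+\delta)^{2d}$. There are $O((\ln t)^d)$ cells with $[a]\le t$.

Define the measure $\mu$ of aliased pairs by
\[
\int f\,\mathrm d\mu:=\sum_{h\in\Gamma\setminus\{0\}}\int_{\R^d}f(\xi,\xi+h)\,\mathrm d\xi .
\]

\begin{lem}\label{lem:count}
Let $D$ be large, let $1\le K\le L^{2d}$, and assume
\begin{equation}\label{eq:reg}
P(h)\ge D/K\qquad\text{for all }h\in\Gamma\setminus\{0\}.
\end{equation}
\begin{itemize}
\item[(a)] A translate of $R(a)$ contains at most $1+CK[a]/D$ points of $\Gamma$.
\item[(b)] $\mu\big(R(a)\times R(b)\big)\le CK[a][b]/D$, and this measure is zero if $[a\vee b]\le cD/K$.
\item[(c)] Fix $\epsilon>0$. If cells $A,B$ have sizes $a,b$ with $a_i,b_i\ge D^\epsilon$ for all $i$ and $[a\vee b]\ge D^{1+\epsilon}$, then $\mu(A\times B)=(1+o(1))|A||B|/D$.
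\end{itemize}
\end{lem}

In the Frolov case \eqref{eq:reg} holds with a constant $K$.

\begin{proof}
(a) Two points in a translate of $R(a)$ differ by a vector with $P(h)\le3^d[a]$. So there is at most one point if $[a]<3^{-d}D/K$. Otherwise bisect sides with $a_i\ge2$ until this inequality holds. This gives at most $CK[a]/D$ pieces.

(b) The contributing vectors $h$ lie in $R(2(a\vee b))$. This box contains $0$, so by (a) there are at most $CK[a\vee b]/D$ of them. Each contributes at most $2^d\prod_i\min(a_i,b_i)$.

(c) Choose $a'$ with $1\le a'_i\le D^{-\epsilon/d}(a\vee b)_i$ and $[a']=4^{-d}D/K$. Then $R(a')\cap\Gamma=\{0\}$, so by \eqref{eq:mink} there is a fundamental domain in $CKR(a')$. Consequently every box with sides $\delta(a\vee b)_i$ contains $(1+o(1))\delta^d[a\vee b]/D$ nonzero points of $\Gamma$. Now for each $i$ fix the coordinate, $\xi_i$ or $\xi_i+h_i$, that ranges over the shorter interval. The condition $(\xi,\xi+h)\in A\times B$ then says that $h$ lies in such a box. It remains to integrate over the fixed coordinates.
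\end{proof}

\subsection{Proof of Theorem \ref{thm:imspe}}

The main step is the evaluation of
\[
J:=\int_{\R^d}\varphi\Big(1-\frac\varphi S\Big)\mathrm d\omega=\int\frac{\varphi(\xi)\varphi(\xi')}{S(\xi)}\,\mathrm d\mu(\xi,\xi').
\]

\begin{prop}\label{prop:J}
Let $j_d:=2^d\pi^{2d}c_d$. As $D\to\infty$, every lattice satisfies $J\ge(j_d+o(1))L^{2d-1}/D$. In the Frolov case equality holds, and the set $\{\min_i|\omega_i|\le L^{d+3}\}$ contributes $o(J)$ to the first integral above.
\end{prop}

\begin{proof}
\emph{Step 1: the volume integral.} Put
\[
F(\xi,\xi'):=\frac{\varphi(\xi)\varphi(\xi')}{\varphi(\xi)+\varphi(\xi')}=\frac1{P(\xi)^2+P(\xi')^2}.
\]
By \eqref{eq:subst}, the measure $F\,\mathrm d\xi\,\mathrm d\xi'$ becomes
\[
\frac{4^d\prod_iw(u_i)w(u_i')}{2\cosh(\sum u_i-\sum u_i')}\,\mathrm du\,\mathrm du'.
\]
On $\{\sum u_i\le2L\}$, replacing $w$ by $1$ changes this measure by a total mass $O(L^{2d-2})$. Introduce the coordinates $s=u/L$, $s'=u'/L$ in $[0,\infty)^{2d}$. Let $\nu$ be the measure $\delta_0(\sum s_i-\sum s_i')\,\mathrm ds\,\mathrm ds'$, where $\delta_0$ is the Dirac function. As $\int_\R\mathrm dr/(2\cosh r)=\pi/2$, every set $\Omega\subset\{\sum s_i\le2\}$ with $\nu$-null boundary satisfies
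\begin{equation}\label{eq:weak}
\int_{(s,s')\in\Omega}F\,\mathrm d\xi\,\mathrm d\xi'=\Big(4^d\,\frac\pi2\,\nu(\Omega)+o(1)\Big)L^{2d-1}.
\end{equation}

Let $\Omega_0:=\{\sum s_i\le1\le\sum\max(s_i,s_i')\}$. We have
\[
\nu\Big\{\sum s_i\le1\Big\}=\int_0^1\Big(\frac{\tau^{d-1}}{(d-1)!}\Big)^2\mathrm d\tau=\frac1{(2d-1)((d-1)!)^2}.
\]
Consider the map that keeps every $\min(s_i,s_i')$ and doubles $s-s'$. It multiplies $\nu$ by $2^{d-1}$, and on the support of $\nu$ it carries $\{\sum\max(s_i,s_i')\le1\}$ onto $\{\sum s_i\le1\}$. Hence $\nu(\Omega_0)=(1-2^{1-d})\,\nu\{\sum s_i\le1\}$, which gives $4^d\frac\pi2\nu(\Omega_0)=j_d$.

For $\epsilon>0$ define $\Omega_\epsilon$ by the conditions
\begin{gather*}
s_i\ge\epsilon,\quad s_i'\ge\epsilon,\quad|s_i-s_i'|\ge\epsilon\quad\text{for all }i,\qquad \Big|\sum s_i-\sum s_i'\Big|\le\frac\epsilon{8d},\\
\sum s_i\le1-\epsilon,\qquad\sum s_i'\le1-\epsilon,\qquad\sum\max(s_i,s_i')\ge1+\epsilon .
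\end{gather*}
Since $d\ge2$, we have $\nu(\Omega_\epsilon)\to\nu(\Omega_0)$ as $\epsilon\to0$. Call a pair of cells \emph{good} if it contains a pair $(\xi,\xi')$ with $(s,s')\in\Omega_\epsilon$. For large $D$, good pairs lie within $\Omega_0$ and satisfy the size conditions of Lemma \ref{lem:count}(c) with $\epsilon/2$.

\emph{Step 2: the upper bound in the Frolov case.} As $S(\xi)\ge\varphi(\xi)+\varphi(\xi')$ on the support of $\mu$,
\[
J\le\int_{P>D}\varphi\,\mathrm d\omega+\int_{P(\xi)\le D}F\,\mathrm d\mu .
\]
The first term is $O(L^{d-1}/D)$ by \eqref{eq:vol}. By Lemma \ref{lem:count}(c) and \eqref{eq:weak}, good pairs contribute at most $(1+\delta)^{2d}(j_d+o(1))L^{2d-1}/D$ to the second term.

By Lemma \ref{lem:count}(b), every other contributing pair $A\times B$ has measure at most $C|A||B|/D$ and lies in
\[
\Big\{\sum s_i\le1+o(1),\ \sum\max(s_i,s_i')\ge1-o(1)\Big\}\setminus\Omega_\epsilon .
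\]
These pairs contribute at most $C\big(\nu(\Omega_0\setminus\Omega_\epsilon)+o(1)\big)L^{2d-1}/D$, with $C$ independent of $\epsilon$. Let $\epsilon\to0$ and then $\delta\to0$. Points $\xi$ with $\min_i|\xi_i|\le L^{d+3}$ occur in no good pair, so they contribute $o(L^{2d-1}/D)$.

\emph{Step 3: reduction of the lower bound to \eqref{eq:reg}.} For any $h\in\Gamma\setminus\{0\}$ we have $J\ge\int F(\xi,\xi+h)\,\mathrm d\xi$. On the box $|\xi_i|\le(1+h_i^2)^{1/2}$, of volume $2^dP(h)$, the integrand is at least $cP(h)^{-2}$. So $J\ge c/P(h)$. If \eqref{eq:reg} fails for $K=L^{2d}$, then $J\ge cL^{2d}/D$ and we are done. From now on assume \eqref{eq:reg} with this $K$.

\emph{Step 4: a third large term in $S$ is rare.} Let $(A,B)$ be a good pair with sizes $a,b$, and put
\[
T:=\max([a],[b])\le D^{1-\epsilon},\qquad Q:=D^{\epsilon/(2d)}.
\]
By \eqref{eq:reg}, a coset has at most one point in $A$ and at most one in $B$. So $\mu(A\times B)$ is the measure of the set of cosets meeting both cells. Since $\min([a],[b])\ge cTQ^{-1/4}$, Lemma \ref{lem:count}(c) gives
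\begin{equation}\label{eq:pairs}
\mu(A\times B)\ge cQ^{-1/4}T^2/D .
\end{equation}

Let $B'$ be a cell of size $b'$ with $[b']\le TQ^{1/2}$. Let $E\subset\T$ be the set of cosets containing three distinct points $\xi\in A$, $\xi'\in B$, $\xi''\in B'$, and suppose that $E$ is not empty. There is an index $i$ with $b_i'\ge Q\min(a_i,b_i)$. Otherwise we would have $P(\xi''-\xi)\le CQ^dT\le CD^{1-\epsilon/2}$, contrary to \eqref{eq:reg}. By symmetry assume $a_i\le b_i$ for this index. As the pair is good, $b_i\ge Qa_i$ holds as well as $b_i'\ge Qa_i$.

Translate $E$ in direction $i$ by $k\delta a_i$, $0\le k<\lfloor Q\rfloor$. These translates are disjoint. Indeed, a coset in two of them would have points in two disjoint translates of $A$, with a difference satisfying $P(h)\le CQT<D/K$. Moreover, each coset in a translate has two distinct points, one in $R(4b)$ and one in $R(4b')$. By Lemma \ref{lem:count}(b),
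\[
|E|\le\frac{CK[b][b']}{QD}\le CKQ^{-1/2}\,\frac{T^2}D .
\]
There are $O(L^d)$ choices of $B'$. Comparing with \eqref{eq:pairs}, we see that all but a fraction $O(L^{3d}Q^{-1/4})=o(1)$ of the cosets meeting $A$ and $B$ have no third point in any such cell. For these cosets Lemma \ref{lem:count}(a) gives
\[
S-\varphi(\xi)-\varphi(\xi')\le C\sum_{[b']>TQ^{1/2}}\frac{1+K[b']/D}{[b']^2}\le\frac{CL^d}{QT^2}=o\big(\varphi(\xi)\big),
\]
where the sum runs over cells.

Thus $\varphi(\xi)\varphi(\xi')/S=(1+o(1))F$ on all but a fraction $o(1)$ of each good pair. By Lemma \ref{lem:count}(c) and \eqref{eq:weak},
\[
J\ge(1+\delta)^{-2d}\Big(4^d\,\frac\pi2\,\nu(\Omega_\epsilon)+o(1)\Big)\frac{L^{2d-1}}D .
\]
Letting $\epsilon,\delta\to0$ completes the proof.
\end{proof}

We now pass from $J$ to the IMSPE of the finite design.

\paragraph{The unknown mean.}
Let $p_X(x)$ be the conditional variance of $\varepsilon(x)$ given its values on $X$. Let $\varrho(x)$ be the vector of covariances between $\varepsilon(x)$ and these values, and let $M:=\mathbf1^\top C(X)^{-1}\mathbf1$. The usual kriging formula is
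\[
\mspe(x)=p_X(x)+\big(1-\varrho(x)^\top C(X)^{-1}\mathbf1\big)^2/M .
\]
On $[0,\alpha_i]$ take half of Lebesgue measure together with masses $\frac12$ at the two endpoints, and let $\bar\varepsilon$ be the integral of $\varepsilon$ against the product of these measures. Then $\E\,\bar\varepsilon\,\varepsilon(x)=1$ on $\cX$ and $\E\,\bar\varepsilon^2=M_\infty:=\prod_i(1+\alpha_i/2)$. The bracket above is the conditional covariance of $\varepsilon(x)$ and $\bar\varepsilon$, and the conditional variance of $\bar\varepsilon$ is $M_\infty-M$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:mean}
p_X\le\mspe\le(M_\infty/M)\,p_X .
\end{equation}
Always $M\ge1$. In the dense case $M\to M_\infty$ by mean square continuity.

\paragraph{Proof of (i).}
Write $\varphi_h(\omega):=\varphi(\omega+h)$. In the spectral domain, linear predictors based on the whole set $z+\Lambda$ correspond to $\Gamma$-periodic functions. Minimizing the error on each coset gives the known formula (see K\"unsch et al., 2005)
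\[
p_{z+\Lambda}(x)=\pi^{-d}\int_\T\frac1S\sum_{h\ne h'}\varphi_h\varphi_{h'}\Big(1-\cos\big((h-h')\cdot(x-z)\big)\Big)\,\mathrm d\omega .
\]
This function is $\Lambda$-periodic, has mean $I:=\pi^{-d}J$, and is at most $2I$. In the dense case its average over $\cX$ is $(1+o(1))I$. Since $p_X\ge p_{z+\Lambda}$, inequality \eqref{eq:imspe} follows from Proposition \ref{prop:J} and \eqref{eq:N}.

The reproducing kernel Hilbert space $\mathcal H$ of $\varepsilon$ is the $d$-fold tensor power of $H^1(\R)$, and
\begin{equation}\label{eq:rkhs}
p_X(x)=\sup\{f(x)^2:\ \|f\|_{\mathcal H}\le1,\ f=0\text{ on }X\}.
\end{equation}
In the flat case, for a fixed large $m$, one of the $m^d$ boxes contains no design point. A smooth bump function supported in that box shows that the IMSPE is bounded away from zero.

\paragraph{Proof of (ii).}
By (i), \eqref{eq:mean} and Proposition \ref{prop:J}, it suffices to show that the mean over $z$ of $\int_\cX p_X$ is at most $(1+o(1))\ba I$. The difficulty is that lattice points outside $\cX$ are not observed.

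We start with a crude bound. Let $x$ be an interior point and $\Delta_i:=\min(x_i,\alpha_i-x_i)$. The tent function on $[0,\alpha_i]$ with value $1$ at $x_i$ is a multiplier of norm at most $C\Delta_i^{-1/2}$ on the algebra $H^1(\R)$. If $f$ vanishes on $X$, its product with these $d$ tent functions vanishes on $z+\Lambda$. So \eqref{eq:rkhs} gives, for every $z$,
\begin{equation}\label{eq:crude}
p_X(x)\le\bar p(x):=\min\Big(1,\frac{CI}{\Delta_1\cdots\Delta_d}\Big),\qquad\int_\cX\bar p\le CIL^d .
\end{equation}

Next we extend the field by a stretched reflection. Let $b:=L^{d+1}$ and $r:=L^{-d-2}$. Define $\psi_i(s)$ to be $-bs$ on $[-r,0]$, $s$ on $[0,\alpha_i]$, and $\alpha_i-b(s-\alpha_i)$ on $[\alpha_i,\alpha_i+r]$. Let $\chi_i$ equal $1$ on $[0,\alpha_i]$, vanish outside $[-r,\alpha_i+r]$, and be linear in between. Put $\psi(x):=(\psi_i(x_i))_{i\le d}$ and
\[
V(x):=\varepsilon(\psi(x))\prod_i\chi_i(x_i).
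\]
Then $V=\varepsilon$ on $\cX$. Its Fourier transform satisfies $\E|\widehat V(\omega)|^2=\prod_i\E|\widehat V_i(\omega_i)|^2$, where $V_i:=\chi_i\cdot(U\circ\psi_i)$ and $U$ is the stationary solution of $\mathrm dU=-U\,\mathrm ds+\sqrt2\,\mathrm dW$. Integration by parts gives
\[
\mathrm i\omega\widehat V_i(\omega)=\int\chi_i'(s)\,U(\psi_i(s))\,\e^{-\mathrm i\omega s}\,\mathrm ds+\int\chi_i(s)\,\e^{-\mathrm i\omega s}\,\mathrm dU(\psi_i(s)).
\]
We estimate the root mean square of each part, using $br=1/L$.
\begin{itemize}
\item In the first integral replace $U\circ\psi_i$ by $U(0)$ or $U(\alpha_i)$. This gives the bound $C\min(1,1/(r|\omega|))+CL^{-1/2}$.
\item The two outer parts of the second integral are integrals of bounded functions against $\mathrm dU$ over intervals of length $1/L$. They are $O(L^{-1/2})$.
\item The middle part is bounded, and by the Riemann--Lebesgue lemma it tends to $\sqrt{2\alpha_i}$ as $|\omega|\to\infty$.
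\end{itemize}
As $\E|\widehat V_i|^2$ is also bounded, we obtain
\begin{equation}\label{eq:Vhat}
\E|\widehat V|^2\le\big(2^d\ba+o(1)\big)\varphi+C\varphi\,\mathbf 1\{\min_i|\omega_i|\le L^{d+3}\}.
\end{equation}

Let $\ell$ be the function with $\widehat\ell=v\varphi/S$. Since $\sum_h\varphi_h^2\le S^2$, Plancherel's theorem gives
\begin{equation}\label{eq:stable}
\Big\|\sum_{x\in z+\Lambda}y_x\,\ell(\cdot-x)\Big\|_2^2\le v\sum_x|y_x|^2
\end{equation}
for all finitely supported $(y_x)$. As a function of $z$, the sum $v\sum_{x\in z+\Lambda}V(x)\e^{-\mathrm i\omega\cdot x}$ has Fourier coefficients $\widehat V(\omega+h)$, $h\in\Gamma$. By Parseval's identity (as in Blu and Unser, 1999), the mean over $z$ of $\|V-\sum_xV(x)\ell(\cdot-x)\|_2^2$ is therefore
\[
(2\pi)^{-d}\int|\widehat V|^2\,\Theta\,\mathrm d\omega,\qquad\Theta:=\Big(1-\frac\varphi S\Big)^2+\sum_{h\ne0}\frac{\varphi_h^2}{S^2}.
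\]
We have $\Theta\le2(1-\varphi/S)$, and summation over each coset shows that $\int\varphi\,\Theta=J$. By \eqref{eq:Vhat} and Proposition \ref{prop:J}, the expectation of this mean is at most $(1+o(1))\ba I$.

Finally, for lattice points $x$ in the layer $\mathcal L:=\prod_i[-r,\alpha_i+r]\setminus\cX$, replace $V(x)$ by its conditional expectation given the values of $\varepsilon$ on $X$. The sum then becomes a predictor that uses only $X$. By \eqref{eq:stable} and \eqref{eq:crude}, the expected squared norm of the change is at most $v\sum_{x\in(z+\Lambda)\cap\mathcal L}\bar p(\psi(x))$. The layer consists of $3^d-1$ boxes, on each of which $\psi$ is injective with Jacobian at least $b$. So the mean of this bound over $z$ is
\[
\int_{\mathcal L}\bar p\circ\psi\le\frac{3^d}b\int_\cX\bar p=O(I/L).
\]
The triangle inequality completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:ent}}

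Put
\[
\eta:=\frac{2^dL^{d-1}}{(d-1)!\,D},
\]
and let $\cA$ be the family of non-central cells whose sizes satisfy $L^{-1/4}\le\eta[a]\le L^{1/4}$. For a cell $A$, let $n_A$ be the function on $\T$ that counts the points of a coset in $A$.

\begin{lem}\label{lem:poisson}
Let $f_A\in[0,\infty]$ and $q_A:=(1-\e^{-f_A})|A|/D$ for $A\in\cA$, with the convention $\infty\cdot0=0$. For every lattice with $D$ large,
\[
\Big\langle\exp\Big(-\sum_{A\in\cA}f_An_A\Big)\Big\rangle-\exp\Big(-\sum_{A\in\cA}q_A\Big)\ge-CL^{-1/5}.
\]
In the Frolov case the left-hand side is also at most $CL^{-1/5}$. The constant does not depend on the $f_A$.
\end{lem}

\begin{proof}
Each $A\in\cA$ satisfies $cL^{3/4-d}\le|A|/D\le CL^{5/4-d}$. The values of $[a]$ form a geometric progression, and there are $O(L^{d-2})$ cells with given $[a]$ and $a_1$. So the cells with a given $a_1$ have total volume $O(L^{-3/4}D)$, and all cells of $\cA$ have total volume $O(L^{1/4}D)$.

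\emph{Step 1: discarding cells.} Call $A$ \emph{crowded} if $L^{-1}(A-A)$ contains a nonzero $h\in\Gamma$. A coset that meets a crowded $A$ has at least $L$ points in $A+(A-A)$, so $\Pr(n_A>0)\le3^d|A|/(LD)$. The probability of meeting some crowded cell is thus $O(L^{-3/4})$. If $A$ is not crowded, then every translate of $A$ contains at most $\lceil L\rceil^d$ points of $\Gamma$, and by \eqref{eq:mink} there is a fundamental domain inside $L^{2d-1}(A-A)$.

Let $\rho$ be an integer power of $1+\delta$. Denote by $A^\rho$ the cell of $\cA$, if it exists, that lies in the same orthant as $A$ and has size
\[
(\rho^{d-1}a_1,\ a_2/\rho,\ \dots,\ a_d/\rho).
\]
The cells $A^\rho$ form a \emph{line} of $O(L)$ cells of equal volume, and there are $O(L^{d-2})$ lines for each value of $[a]$. Call $A$ \emph{usable} if it is not crowded and some $A^\rho$ with $L^{2d}\le\rho\le\e^{\sqrt L}$ is not crowded either.

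Cut each line into $O(\sqrt L)$ segments on which $\rho$ varies by a factor of at most $\e^{\sqrt L}$. In a segment, all uncrowded cells are usable except possibly the last one and those within $O(\ln L)$ steps of it. Hence the cells that are neither crowded nor usable have total volume $O(DL^{-1/4}\ln L)$. In the Frolov case no cell is crowded. For both assertions we may therefore restrict the sums to usable cells.

\emph{Step 2: approximate independence.} List the usable cells as $A_1,\dots,A_m$ in order of decreasing $a_1$, and write $f_j,n_j,q_j$ accordingly. Let
\[
H_j:=\exp\Big(-\sum_{i\le j}f_in_i\Big).
\]
Let $\widetilde H_j$ be the same expression with the sum restricted to cells whose first side is at least $\e^{2d\sqrt L}$ times that of $A_j$. The omitted cells involve $O(\sqrt L)$ values of $a_1$, so they have total volume $O(L^{-1/4}D)$. Therefore
\begin{equation}\label{eq:omit}
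H_{j-1}\le\widetilde H_j,\qquad\langle\widetilde H_j-H_{j-1}\rangle=O(L^{-1/4}).
\end{equation}
We claim that
\begin{equation}\label{eq:mix}
\langle n_j\widetilde H_j\rangle=\frac1D\int_{A_j}\widetilde H_j=\frac{|A_j|}D\Big(\langle\widetilde H_j\rangle+O(1/L)\Big).
\end{equation}

Let $a$ be the size of $A_j$. Since $A_j$ is usable, $\Gamma$ has a fundamental domain whose points $y$ satisfy
\[
|y_1|\le\e^{d\sqrt L}\delta a_1,\qquad|y_i|\le\delta a_i/L\quad(i\ge2).
\]
Write $y=y'+y''$ with $y''=(y_1,0,\dots,0)$. Translating $A_j$ by $y'$ changes the integral in \eqref{eq:mix} by $O(|A_j|/L)$, because $0\le\widetilde H_j\le1$.

Next, $\widetilde H_j(\omega+y'')=\widetilde H_j(\omega)$ unless the coset of $\omega$ meets $A_i\triangle(A_i-y'')$ for a cell $A_i$ occurring in $\widetilde H_j$. Each such symmetric difference has volume at most $2\e^{-d\sqrt L}|A_i|$, and $A_j+y'$ covers $\T$ at most $\lceil L\rceil^d$ times. So the further translation by $y''$ changes the integral by at most
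\[
CL^{d+1/4}\e^{-d\sqrt L}D=O(|A_j|/L).
\]
The average of $\int_{A_j+y}\widetilde H_j$ over $y$ in the fundamental domain is exactly $|A_j|\langle\widetilde H_j\rangle$. This proves \eqref{eq:mix}.

\emph{Step 3: recursion.} We have
\[
H_{j-1}-H_j=(1-\e^{-f_jn_j})H_{j-1}\le(1-\e^{-f_j})\,n_j\widetilde H_j .
\]
By \eqref{eq:omit} and \eqref{eq:mix},
\[
\langle H_j\rangle\ge(1-q_j)\langle H_{j-1}\rangle-Cq_jL^{-1/4}.
\]
Induction gives $\langle H_m\rangle\ge\prod_j(1-q_j)-CL^{-1/4}$. The product differs from $\exp(-\sum q_j)$ by at most $\sum q_j^2=O(L^{-1/2})$, which proves the first assertion.

In the Frolov case $n_j\le1$, so $H_{j-1}-H_j=(1-\e^{-f_j})n_jH_{j-1}$. Summing over the omitted cells $A_i$ with $i<j$ and using Lemma \ref{lem:count}(b), we get
\[
\big\langle n_j(\widetilde H_j-H_{j-1})\big\rangle\le\frac1D\sum_i\mu(A_i\times A_j)\le CL^{-1/4}\,\frac{|A_j|}D .
\]
With \eqref{eq:mix} this gives $\langle H_j\rangle\le(1-q_j)\langle H_{j-1}\rangle+Cq_jL^{-1/4}$, and the same induction applies.
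\end{proof}

Let $S_\infty:=\pi/(2Z^2)$ with $Z$ standard normal. Then
\[
\E\,\e^{-uS_\infty}=\e^{-\sqrt{\pi u}},\qquad\E\ln S_\infty=\ln\pi+\gamma .
\]
For fixed $r$, let $S_r$ be the part of the sum $S$ that comes from points with some coordinate of modulus at most $r$.

\begin{prop}\label{prop:S}
Fix $\tau,r>0$ and let $D\to\infty$. For arbitrary lattices,
\[
\limsup\Big\langle\ln\Big(1+\frac S{\tau\eta^2}\Big)\Big\rangle\le\E\ln\Big(1+\frac{S_\infty}\tau\Big),\qquad
\Big\langle\ln\Big(1+\frac{S_r}{\tau\eta^2}\Big)\Big\rangle\to0 .
\]
In the Frolov case $S/\eta^2$ converges in law to $S_\infty$, and $\liminf\langle\ln(S/\eta^2)\rangle\ge\ln\pi+\gamma$.
\end{prop}

\begin{proof}
By \eqref{eq:vol} we have $D^{-1}|\{\eta P\le t\}|\to t$ for each $t>0$. By dominated convergence,
\[
\frac1D\int\big(1-\e^{-u\varphi/\eta^2}\big)\,\mathrm d\omega\to\int_0^\infty\big(1-\e^{-u/t^2}\big)\,\mathrm dt=\sqrt{\pi u},
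\]
and the complement of the cells of $\cA$ contributes $o(1)$. As $1-\e^{-x}$ is subadditive, removing the points of this complement from $S$ changes $\langle\e^{-uS/\eta^2}\rangle$ by $o(1)$. Apply Lemma \ref{lem:poisson} with $f_A=\sup_Au\varphi/\eta^2$ and then let $\delta\to0$. This gives
\[
\liminf\big\langle\e^{-uS/\eta^2}\big\rangle\ge\e^{-\sqrt{\pi u}}.
\]
In the Frolov case the choice $f_A=\inf_Au\varphi/\eta^2$ gives the matching upper bound, and hence convergence in law.

Subadditivity and \eqref{eq:vol} also give $\langle1-\e^{-uS/\eta^2}\rangle\le C(\sqrt u+u)$ for all $u>0$. The same bound holds for $S_r$ with an extra factor $1/L$. The first two assertions now follow from Fatou's lemma and the identity
\[
\ln(1+x)=\int_0^\infty\e^{-u}(1-\e^{-ux})\,\frac{\mathrm du}u .
\]

For the last assertion we bound the lower tail in the Frolov case. Take $\delta=1$ and $1\le t\le L^{1/4}$. Put $f_A=\infty$ if $\eta[a]\le t$, and $f_A=0$ otherwise. Then $\sum q_A\ge ct$, and Lemma \ref{lem:poisson} yields
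\[
\Pr\big(S<c\eta^2/t^2\big)\le\e^{-ct}+CL^{-1/5}.
\]
By monotonicity this holds for all $t\ge1$, with a larger $C$. Moreover, every coset meets a centred cube of side $CD^{1/d}$. Thus $S\ge cD^{-2}$, and $\ln(\eta^2/S)\le C\ln L$ everywhere. Since $L^{-1/5}\ln L\to0$, the negative part of $\ln(S/\eta^2)$ is uniformly integrable, and the assertion follows from convergence in law.
\end{proof}

It remains to compare determinants with $S$. Let $g:=\pi^{-d}DS$ and $g_0:=\pi^{-d}D\eta^2$. In the dense case \eqref{eq:N} gives
\[
g_0\sim\kappa_d\,\ba\,(\ln N)^{2d-2}/N .
\]
For a finite subset of $z+\Lambda$ let $\mathbf e(\omega)$ be the vector with entries $\e^{\mathrm i\omega\cdot(x-z)}$. Then $\langle\mathbf e\mathbf e^*\rangle$ is the identity matrix $\mathrm{Id}$, and $\langle g\,\mathbf e\mathbf e^*\rangle$ is the correlation matrix.

\paragraph{Lower bound in the Frolov case.}
Let $\mathbf y_k$ be orthonormal eigenvectors of $C(X)$. The eigenvalues are $\langle g|\mathbf e^*\mathbf y_k|^2\rangle$, where $\langle|\mathbf e^*\mathbf y_k|^2\rangle=1$ and $\sum_k|\mathbf e^*\mathbf y_k|^2=N$. Jensen's inequality gives $\ln G(X)\ge\langle\ln g\rangle$. By Proposition \ref{prop:S}, $G(X)\ge(\pi\e^\gamma+o(1))g_0$.

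\paragraph{Upper bound in the dense case.}
Fix a box $\cX'$ that contains $\cX$ in its interior. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $\cX$ and is supported in the interior of $\cX'$. Let $\mathbf B$ be the covariance matrix of $\chi\varepsilon$ on $(z+\Lambda)\cap\cX'$, a set of $N'\sim|\cX'|/v$ points. Then $C(X)$ is a principal submatrix of $\mathbf B$. For $\tau>0$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\ln\det\frac{C(X)}{\tau g_0}\le\ln\det\Big(\mathrm{Id}+\frac{\mathbf B}{\tau g_0}\Big)
=\Big\langle\mathbf e^*\ln\Big(\mathrm{Id}+\frac{\mathbf B}{\tau g_0}\Big)\mathbf e\Big\rangle
\le N'\Big\langle\ln\Big(1+\frac{\mathbf e^*\mathbf B\mathbf e}{N'\tau g_0}\Big)\Big\rangle .
\end{equation}
By Poisson summation,
\[
\mathbf e^*\mathbf B\mathbf e\le\pi^{-d}v^{-2}\int\varphi(\xi)\Big(\sum_{h\in\Gamma}|\widehat\chi(\omega+h-\xi)|\Big)^2\mathrm d\xi .
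\]
Let $\vartheta(\xi):=(1+|\xi|/r_0)^{-d-1}$ and $k:=|\widehat\chi|^2/\big((2\pi)^d|\cX'|\,\vartheta\big)$. Since $\int\chi^2<|\cX'|$, we can fix $r_0$ so large that $\int k<1$. In the dense case $\sup_\xi\sum_h\vartheta(\xi+h)\to1$. The Cauchy--Schwarz inequality with weights $\vartheta$ therefore gives
\[
\frac{\mathbf e^*\mathbf B\mathbf e}{N'}\le(1+o(1))\,\pi^{-d}D\sum_{h\in\Gamma}(\varphi*k)(\omega+h).
\]

The function $k$ decreases rapidly and $\varphi(\omega-\xi)\le2^d\varphi(\omega)/\varphi(\xi)$. Hence $(\varphi*k)/\varphi$ is bounded, and by dominated convergence it tends to $\int k<1$ as $\min_i|\omega_i|\to\infty$. So for a suitable fixed $r$ and all large $N$,
\[
\mathbf e^*\mathbf B\mathbf e/N'\le\pi^{-d}D\,(S+CS_r).
\]
Insert this in \eqref{eq:jensen}, and use $\ln(1+x+y)\le\ln(1+x)+\ln(1+y)$ and Proposition \ref{prop:S}. We obtain
\[
\limsup\ \ln\frac{G(X)}{g_0}\le\ln\tau+\frac{|\cX'|}{|\cX|}\,\E\ln\Big(1+\frac{S_\infty}\tau\Big).
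\]
Let $\cX'$ shrink to $\cX$ and then let $\tau\to0$. The right-hand side tends to $\ln\pi+\gamma$, which proves \eqref{eq:ent}.

\paragraph{Upper bound in the flat case.}
Cut $\cX$ into $m^d$ congruent boxes, with $m\ge\max_i\alpha_i$. On $[-l,l]$ the function $\e^{-|s|}$ has the Fourier coefficients
\[
\frac{l\,(1-(-1)^k\e^{-l})}{l^2+\pi^2k^2}\in\big(0,\min(1,l/k^2)\big],\qquad k\in\Z .
\]
So on each small box the covariance is a series of characters with positive coefficients $\phi_k$, $k\in\Z^d$. For $t\ge2$, the number of $k$ with $\phi_k\ge t^{-2}$ is at most $Ct(\ln t)^{d-1}(m^{-d/2}+1/\ln t)$. Here and below $C$ does not depend on $m$ or $\epsilon$.

Let $\tau:=\epsilon(\ln N)^{2d-2}/N$ with $\epsilon>0$ fixed. If $X_j$ consists of the $N_j\ge1$ design points in one box, Sylvester's identity and Hadamard's inequality give
\[
\ln\det\Big(\mathrm{Id}+\frac{C(X_j)}\tau\Big)\le\sum_k\ln\Big(1+\frac{N_j\phi_k}\tau\Big)\le C\big(m^{-d/2}+o(1)\big)\sqrt{\frac{N_jN}\epsilon}.
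\]
At most $Cm^{d-1}$ boxes are occupied, so $\sum_j\sqrt{N_j}\le C\sqrt{m^{d-1}N}$. By Fischer's inequality,
\[
\ln\frac{G(X)}\tau\le\frac C{\sqrt{m\epsilon}}+o(1).
\]
Letting $m\to\infty$ and then $\epsilon\to0$ shows that $G(X)=o\big((\ln N)^{2d-2}/N\big)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:all}}

We return to the unit cube. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the correlation operator. They are products of univariate eigenvalues, which are asymptotic to $2\alpha_i/(\pi k)^2$. The number of $k\in\mathbb N^d$ with $k_1\cdots k_d\le t$ is asymptotic to $t(\ln t)^{d-1}/(d-1)!$. Therefore
\[
\lambda_k\sim\kappa_d\,\ba\,(\ln k)^{2d-2}/k^2 .
\]
Let $e_N$ be the $N$th elementary symmetric function of the $\lambda_k$. By Mercer's theorem and the Cauchy--Binet formula, the mean of $\det C(X)$ over $N$ independent uniform points is $N!\,e_N$.

Since $\det C(X\cup\{x\})=p_X(x)\det C(X)$, some design satisfies $\int p_X\le(N+1)e_{N+1}/e_N$. Every set of $N+1$ indices has at least $(N+1)/2$ members larger than $N/2$, so this ratio is at most $2\sum_{k>N/2}\lambda_k$. On the other hand, the Karhunen--Lo\`eve expansion gives $\int p_X\ge\sum_{k>N}\lambda_k$ for every design. With \eqref{eq:mean} this proves the first assertion.

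For the second, fix $\epsilon\in(0,1)$ and put
\[
k_0:=\lceil N^{1-\epsilon}\rceil,\qquad\lambda:=(1-\epsilon)^{2d-1}\kappa_d\,\ba\,(\ln N)^{2d-2}.
\]
For large $N$ we have $\lambda_{k+k_0}\ge\lambda/(k+k_0)^2$ for all $k\ge1$. For any $N$ distinct positive integers,
\[
\prod_j\frac{k_j}{k_j+k_0}\ge\binom{N+k_0}{k_0}^{-1}=\e^{-o(N)}.
\]
By the product formula for $\sinh$, the $N$th elementary symmetric function of the numbers $k^{-2}$ is $\pi^{2N}/(2N+1)!$. Hence
\[
\max_{|X|=N}\det C(X)\ge N!\,e_N\ge\e^{-o(N)}\,\frac{N!\,(\pi^2\lambda)^N}{(2N+1)!}.
\]
Apply Stirling's formula and let $\epsilon\to0$. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baran, S., Sikolya, K. and Stehl\'\i k, M. (2014). Optimal designs for the methane flux in troposphere. arXiv:1404.1839.

Belhadji, A., Bardenet, R. and Chainais, P. (2020). Kernel interpolation with continuous volume sampling. arXiv:2002.09677.

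Blu, T. and Unser, M. (1999). Quantitative Fourier analysis of approximation techniques: Part I. \emph{IEEE Trans. Signal Process.} \textbf{47}.

Byrenheid, G., K\"ammerer, L., Ullrich, T. and Volkmer, T. (2017). Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. \emph{Numer. Math.} \textbf{136}. arXiv:1510.08336.

Cassels, J. W. S. (1959). \emph{An Introduction to the Geometry of Numbers.} Springer, Berlin.

Dolgopyat, D. and Fayad, B. (2020). Deviations of ergodic sums for toral translations II. Boxes. \emph{Publ. Math. IH\'ES} \textbf{132}.

Frolov, K. K. (1976). Upper error bounds for quadrature formulas on function classes. \emph{Dokl. Akad. Nauk SSSR} \textbf{231}.

Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. \emph{Proc. 23rd ACM--SIAM Symposium on Discrete Algorithms.}

Hirata, M. (1993). Poisson law for Axiom A diffeomorphisms. \emph{Ergodic Theory Dynam. Systems} \textbf{13}.

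Kaarnioja, V., Kazashi, Y., Kuo, F. Y., Nobile, F. and Sloan, I. H. (2022). Fast approximation by periodic kernel-based lattice-point interpolation with application in uncertainty quantification. \emph{Numer. Math.} \textbf{150}. arXiv:2007.06367.

K\"unsch, H. R., Agrell, E. and Hamprecht, F. A. (2005). Optimal lattices for sampling. \emph{IEEE Trans. Inform. Theory} \textbf{51}.

Kuo, F. Y., Sloan, I. H. and Wo\'zniakowski, H. (2008). Lattice rule algorithms for multivariate approximation in the average case setting. \emph{J. Complexity} \textbf{24}.

M\"uller-Gronbach, T. (1998). Hyperbolic cross designs for approximation of random fields. \emph{J. Statist. Plann. Inference} \textbf{66}.

Sakai, N. and Goda, T. (2026). Space-filling lattice designs for computer experiments. arXiv:2602.15390.

Shewry, M. C. and Wynn, H. P. (1987). Maximum entropy sampling. \emph{J. Appl. Statist.} \textbf{14}.

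Wo\'zniakowski, H. (1992). Average case complexity of linear multivariate problems II. Applications. \emph{J. Complexity} \textbf{8}.

\endgroup
\end{document}
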